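\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bUps}{\boldsymbol{\Upsilon}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Direct Proof of Exact Network Recovery\\ from Spectral Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a sparse graph from the eigenvectors of its adjacency matrix. Segarra, Marques, Mateos, and Ribeiro showed that $\ell_1$ minimization returns the sparsest such graph under a rank condition and a norm condition. Their argument constructs a dual certificate from an auxiliary least-squares problem and then invokes a uniqueness theorem for basis pursuit. We prove the same theorem in a few lines, using neither ingredient. The matrix in the norm condition turns out to map the weights that a competing graph places outside the true edge set to the changes it makes on that set. Adding up the entries of this identity gives the theorem. The same identity yields the companion guarantees for normalized Laplacians and for incomplete or noisy eigenvectors, the last with a smaller constant.
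\end{abstract}

\section{Introduction}\label{S:intro}

Many networks can be observed only through signals that evolve on their nodes, and inferring the edges from such signals is a basic task in graph signal processing~\cite{mateos}. When the signals are obtained by diffusing white noise, their covariance is diagonalized by the eigenvectors of the graph-shift operator, the matrix that represents the graph. Segarra, Marques, Mateos, and Ribeiro~\cite{segarra} call these eigenvectors \emph{spectral templates} and look for the sparsest shift consistent with them. Their main result~\cite[Thm.~1]{segarra} gives two conditions under which a convex $\ell_1$ program solves this combinatorial problem exactly.

Our goal is a simpler proof of that result. The original one has four stages. It i) reformulates the program as basis pursuit; ii) appeals to a theorem of Zhang, Yan, and Yin~\cite{zhang}, which extends a criterion of Fuchs~\cite{fuchs} and reduces uniqueness to the existence of a dual certificate; iii) designs a regularized least-squares problem whose solution is a candidate certificate; and iv) solves that problem through a change of variables and a pseudo-inverse. The proof given here needs none of these stages and invokes no outside result. We multiply the difference of two feasible shifts by a matrix that already appears in the hypothesis, and then add up entries.

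The certificate approach has been retained in later work on multiple graphs~\cite{joint}, product graphs~\cite{product}, and fair graphs~\cite{fair}, and we know of no earlier proof of the theorem that avoids it. Primal arguments as such are classical, however, and we borrow from several. The closest is Tropp's analysis of basis pursuit under his exact recovery condition~\cite{tropp}, which bounds the norm of a linear map relating two representations; see also~\cite{nam} for the analysis model. Writing a change in cost in terms of the off-support variables is the reduced-cost test of linear programming~\cite[Sec.~3.1]{bertsimas}, and the linearity of the $\ell_1$ norm on non-negative vectors is routinely used in sparse recovery~\cite{khajehnejad,zhao}. For signed weights we follow the standard null space argument~\cite[Ch.~4]{foucart}. What we add is identity~\eqref{E:key}, which shows that the regularized inverse in the hypothesis of~\cite{segarra} supplies the linear map these arguments require, exactly and for every value of the regularization parameter.

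Section~\ref{S:problem} recalls the formulation. Section~\ref{Ss:adjacency} states the theorem and contains its entire proof. The remainder of the paper shows that the other recovery guarantees of~\cite{segarra} follow in the same way, namely those for normalized Laplacians (Section~\ref{Ss:signed}), noisy templates (Section~\ref{Ss:noisy}), and incomplete templates (Section~\ref{Ss:incomplete}).

\noindent\emph{Notation:} A calligraphic subscript selects rows, so $\m{X}_{\cI}=\m{I}_{\cI}\m{X}$, and $\m{X}_{\cI}^T$ means $(\m{X}_{\cI})^T$. We write $\vect(\m{X})$ for the stacked columns of $\m{X}$, $\m{X}^\dag$ for its pseudo-inverse, $\m{1}$ for an all-one vector, and $\m{e}_1$ for the first coordinate vector. The Kronecker product is $\otimes$ and its columnwise version is $\odot$. The quantities $\|\m{X}\|_0$, $\|\m{X}\|_1$, and $\|\m{X}\|_{\rm F}$ are computed entrywise, while $\|\m{X}\|_{M(p)}$ is the operator norm on $\ell_p$. In particular, $\|\m{X}\|_{M(\infty)}$ is the largest absolute row sum, taken as zero for an empty matrix. Vector inequalities hold entrywise.

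\section{Problem Statement}\label{S:problem}

We are given orthonormal templates $\m{V}=[\m{v}_1,\ldots,\m{v}_N]\in\mathbb{R}^{N\times N}$ and a set $\cS$ of admissible shifts. A matrix $\m{S}$ is \emph{feasible} if, for some $\blam\in\mathbb{R}^N$,
\begin{equation}\label{E:feasible}
\m{S}=\textstyle\sum_{k=1}^N\lambda_k\m{v}_k\m{v}_k^T,\qquad \m{S}\in\cS .
\end{equation}
For adjacency matrices the admissible set is
\begin{equation*}
\cS_{\rm A}:=\{\m{S}=\m{S}^T \mid S_{ij}\geq0,\ S_{ii}=0,\ \textstyle\sum_jS_{j1}=1\}.
\end{equation*}
For normalized Laplacians it is the set $\cS_{\rm L}$ of symmetric positive semidefinite matrices with unit diagonal and off-diagonal entries in $[-1,0]$, and one also requires $\lambda_1=0$ in~\eqref{E:feasible}.

Let $\m{S}_0^*$ be any feasible matrix that minimizes $\|\m{S}\|_0$. The question is when $\m{S}_0^*$ is the only solution of the relaxation
\begin{equation}\label{E:l1}
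\min_{\m{S},\blam}\ \|\m{S}\|_1\quad\text{s. to \eqref{E:feasible}}.
\end{equation}

\section{Exact recovery from spectral templates}\label{S:exact}

\subsection{Adjacency matrices}\label{Ss:adjacency}

We keep the notation of~\cite{segarra}. Let $\cD$ index the diagonal positions of a vectorized $N\times N$ matrix and $\cD^c$ the off-diagonal ones. Split the coordinates of $\vect(\m{S}_0^*)_{\cD^c}$ into its support $\cK$ and the complement $\cK^c$. Set $\m{W}:=\m{V}\odot\m{V}$, so that the equality in~\eqref{E:feasible} reads $\vect(\m{S})=\m{W}\blam$, and
\begin{equation}\label{E:R}
\m{R}:=[(\m{I}-\m{W}\m{W}^\dag)_{\cD^c},\ \m{e}_1\otimes\m{1}_{N-1}].
\end{equation}
Since the projector $\m{I}-\m{W}\m{W}^\dag$ is symmetric, this definition says that for every $\m{X}$ with zero diagonal
\begin{equation}\label{E:Raction}
\m{R}^T\vect(\m{X})_{\cD^c}=
\begin{bmatrix}(\m{I}-\m{W}\m{W}^\dag)\vect(\m{X})\\ \sum_jX_{j1}\end{bmatrix}.
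\end{equation}
The following is~\cite[Thm.~1]{segarra}.

\begin{theorem}\label{T:main}
Let $\cS=\cS_{\rm A}$ and let \eqref{E:l1} be feasible. Suppose that\\
A-1) $\rank(\m{R}_{\cK})=|\cK|$; and\\
A-2) for some $\delta>0$,
\begin{equation*}
\psi_{\m{R}}:=\|\m{I}_{\cK^c}(\delta^{-2}\m{R}\m{R}^T+\m{I}_{\cK^c}^T\m{I}_{\cK^c})^{-1}\m{I}_{\cK}^T\|_{M(\infty)}<1.
\end{equation*}
Then $\m{S}_0^*$ is the unique solution of \eqref{E:l1}.
\end{theorem}

\begin{IEEEproof}
The symmetric matrix $\m{G}:=\delta^{-2}\m{R}\m{R}^T+\m{I}_{\cK^c}^T\m{I}_{\cK^c}$ is invertible, because $\m{z}^T\m{G}\m{z}=0$ forces $\m{z}_{\cK^c}=\m{0}$ and $\m{R}_{\cK}^T\m{z}_{\cK}=\m{0}$, hence $\m{z}=\m{0}$ by A-1). Let $\m{F}:=\m{I}_{\cK^c}\m{G}^{-1}\m{I}_{\cK}^T$ be the matrix in A-2).

Take a feasible $\m{S}$ and put $\m{h}:=\vect(\m{S}-\m{S}_0^*)_{\cD^c}$. The right side of \eqref{E:Raction} equals $[\m{0}^T,1]^T$ for both shifts, so $\m{R}^T\m{h}=\m{0}$ and therefore $\m{G}\m{h}=\m{I}_{\cK^c}^T\m{h}_{\cK^c}$. Multiplying by $\m{I}_{\cK}\m{G}^{-1}$ gives
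\begin{equation}\label{E:key}
\m{h}_{\cK}=\m{F}^T\m{h}_{\cK^c}.
\end{equation}
Both shifts are non-negative, so their $\ell_1$ norms are the sums of their entries. Also $\m{h}_{\cK^c}\geq\m{0}$, since $\m{S}_0^*$ vanishes on $\cK^c$. Thus
\begin{align}
\|\m{S}\|_1-\|\m{S}_0^*\|_1=\m{1}^T\m{h}&=(\m{1}+\m{F}\m{1})^T\m{h}_{\cK^c}\nonumber\\
&\geq(1-\psi_{\m{R}})\|\m{h}_{\cK^c}\|_1.\label{E:sum}
\end{align}
This is positive unless $\m{h}_{\cK^c}=\m{0}$, in which case \eqref{E:key} gives $\m{h}=\m{0}$ and so $\m{S}=\m{S}_0^*$.
\end{IEEEproof}

The proof also explains condition A-2). By~\eqref{E:key}, each unit of weight that a feasible graph places outside the edge set of $\m{S}_0^*$ saves at most $\psi_{\m{R}}$ units on that set. If $\psi_{\m{R}}<1$, the exchange never pays. In fact, the equalities in~\eqref{E:sum} show that the one-sided condition $\m{F}\m{1}>-\m{1}$, which A-2) implies, is already sufficient.

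\begin{remark}[Relation to earlier arguments]
The vector $-\m{F}\m{1}$ is the off-support part of the certificate obtained in~\cite{segarra}, so the two proofs end by bounding the same quantity. Here it appears by summing~\eqref{E:key}, with nothing to construct and no duality result to apply. Moreover, block inversion of $\m{G}$ shows that $\m{F}\to-\m{R}_{\cK^c}(\m{R}_{\cK})^\dag$ as $\delta\to\infty$. In that limit A-2) takes the form of Tropp's condition~\cite{tropp} for the unnormalized dictionary $\m{R}^T$.
\end{remark}

\subsection{Signed weights and normalized Laplacians}\label{Ss:signed}

Identity~\eqref{E:key} does not depend on the signs of the weights. When these are unconstrained, the triangle inequality replaces the sum in~\eqref{E:sum}. We record this variant in a form that covers all the remaining results.

\begin{lemma}\label{L:signed}
Let $\bPhi\in\mathbb{R}^{n\times m}$, $\bPsi\in\mathbb{R}^{l\times n}$, $\cI\subseteq\{1,\ldots,l\}$, and $\delta>0$. Suppose that $\m{G}:=\delta^{-2}\bPhi\bPhi^T+\bPsi_{\cI^c}^T\bPsi_{\cI^c}$ is invertible and that $\m{F}:=\bPsi_{\cI^c}\m{G}^{-1}\bPsi_{\cI}^T$ has $\psi:=\|\m{F}\|_{M(\infty)}<1$. If $\m{a}\in\mathbb{R}^l$ vanishes outside $\cI$ and $\m{h}=\bPsi\m{t}$ with $\bPhi^T\m{t}=\m{0}$, then
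\begin{equation}\label{E:growth}
\|\m{a}+\m{h}\|_1-\|\m{a}\|_1\geq\frac{1-\psi}{1+\psi}\,\|\m{h}\|_1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Multiplying $\m{G}\m{t}=\bPsi_{\cI^c}^T\m{h}_{\cI^c}$ by $\bPsi_{\cI}\m{G}^{-1}$ gives $\m{h}_{\cI}=\m{F}^T\m{h}_{\cI^c}$. Each column of $\m{F}^T$ has $\ell_1$ norm at most $\psi$, so $\|\m{h}_{\cI}\|_1\leq\psi\|\m{h}_{\cI^c}\|_1$. Hence the left side of \eqref{E:growth} is at least $\|\m{h}_{\cI^c}\|_1-\|\m{h}_{\cI}\|_1\geq(1-\psi)\|\m{h}_{\cI^c}\|_1$, while $\|\m{h}\|_1\leq(1+\psi)\|\m{h}_{\cI^c}\|_1$.
\end{IEEEproof}

In every application below, $\bPsi_{\cI^c}$ merely selects coordinates. As in the first sentence of the proof of Theorem~\ref{T:main}, $\m{G}$ is then invertible if the rows of $\bPhi$ at the unselected coordinates are linearly independent. This is exactly what each rank hypothesis asserts.

The choice $(\bPhi,\bPsi,\cI)=(\m{R},\m{I},\cK)$ shows that Theorem~\ref{T:main} remains true when non-negativity is dropped from~\eqref{E:l1}, a fact that the proof in~\cite{segarra} also delivers. To treat Laplacians, let $\tilde{\m{U}}$ be $\m{W}$ without its first column and set $\m{Q}:=(\m{I}-\tilde{\m{U}}\tilde{\m{U}}^\dag)_{\cD^c}$. We then obtain~\cite[Thm.~2]{segarra}.

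\begin{theorem}\label{T:laplacian}
Let $\cS=\cS_{\rm L}$ and let \eqref{E:l1} be feasible. If A-1) and A-2) hold with $\m{Q}$ in place of $\m{R}$, then $\m{S}_0^*$ is the unique solution of \eqref{E:l1}.
\end{theorem}

\begin{IEEEproof}
For a feasible $\m{S}\neq\m{S}_0^*$, the vector $\vect(\m{S}-\m{S}_0^*)$ vanishes on $\cD$ and lies in the range of $\tilde{\m{U}}$. Its off-diagonal part $\m{h}\neq\m{0}$ therefore satisfies $\m{Q}^T\m{h}=\m{0}$. Since the two diagonals agree, Lemma~\ref{L:signed} with $(\bPhi,\bPsi,\cI)=(\m{Q},\m{I},\cK)$ and $\m{a}=\vect(\m{S}_0^*)_{\cD^c}$ gives $\|\m{S}\|_1>\|\m{S}_0^*\|_1$.
\end{IEEEproof}

\section{Recovery from imperfect templates}\label{S:imperfect}

\subsection{Noisy templates}\label{Ss:noisy}

Suppose that only estimates $\hat{\m{v}}_k$ of the templates are available, and use them to form the counterparts $\hat{\m{W}}$, $\hat{\m{U}}$, $\hat{\m{R}}$, $\hat{\m{Q}}$ of $\m{W}$, $\tilde{\m{U}}$, $\m{R}$, $\m{Q}$. The adjacency estimator analyzed in~\cite[Prop.~2]{segarra} minimizes $\|\m{S}\|_1$ over $\blam$ and symmetric $\m{S}$ with zero diagonal, subject to
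\begin{equation}\label{E:noisy}
\textstyle\big\|\m{S}-\sum_k\lambda_k\hat{\m{v}}_k\hat{\m{v}}_k^T\big\|_{\rm F}^2+\big(\sum_jS_{j1}-1\big)^2\leq\epsilon^2 .
\end{equation}
In the Laplacian version, $\m{S}$ ranges over $\cS_{\rm L}$ without the non-positivity constraint, $\lambda_1=0$, and the second term in~\eqref{E:noisy} is absent.

\begin{proposition}\label{P:noisy}
Suppose that $\m{S}_0^*$ satisfies \eqref{E:noisy} for some $\blam$, and that A-1) and A-2) hold with $\hat{\m{R}}$ in place of $\m{R}$. Then every minimizer $\hat{\m{S}}$ obeys
\begin{equation}\label{E:bound}
\|\hat{\m{S}}-\m{S}_0^*\|_1\leq\frac{4N\|\hat{\m{R}}^\dag\|_{M(2)}}{1-\psi_{\hat{\m{R}}}}\,\epsilon .
\end{equation}
The same holds for the Laplacian version, with $\hat{\m{Q}}$ replacing $\hat{\m{R}}$ throughout.
\end{proposition}

\begin{IEEEproof}
Write $\psi:=\psi_{\hat{\m{R}}}$, $\m{a}:=\vect(\m{S}_0^*)_{\cD^c}$, and $\m{h}:=\vect(\hat{\m{S}}-\m{S}_0^*)_{\cD^c}$. The distance from $\vect(\m{S})$ to the range of $\hat{\m{W}}$ is $\|(\m{I}-\hat{\m{W}}\hat{\m{W}}^\dag)\vect(\m{S})\|_2$. By \eqref{E:Raction} and \eqref{E:noisy}, both $\hat{\m{R}}^T\m{a}$ and $\hat{\m{R}}^T(\m{a}+\m{h})$ thus lie within $\epsilon$ of $\m{b}:=[\m{0}^T,1]^T$, so $\|\hat{\m{R}}^T\m{h}\|_2\leq2\epsilon$. The vector $\m{u}:=(\hat{\m{R}}^T)^\dag\hat{\m{R}}^T\m{h}$ has fewer than $N^2$ entries, whence
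\begin{equation*}
\|\m{u}\|_1\leq N\|\m{u}\|_2\leq2N\|\hat{\m{R}}^\dag\|_{M(2)}\,\epsilon .
\end{equation*}
Since $\hat{\m{R}}^T(\m{h}-\m{u})=\m{0}$, Lemma~\ref{L:signed} applies to $\m{h}-\m{u}$. Optimality of $\hat{\m{S}}$ gives $\|\m{a}+\m{h}\|_1\leq\|\m{a}\|_1$, and so
\begin{equation*}
\frac{1-\psi}{1+\psi}\|\m{h}-\m{u}\|_1\leq\|\m{a}+\m{h}-\m{u}\|_1-\|\m{a}\|_1\leq\|\m{u}\|_1 .
\end{equation*}
Therefore $\|\m{h}\|_1\leq\|\m{h}-\m{u}\|_1+\|\m{u}\|_1\leq2\|\m{u}\|_1/(1-\psi)$, which proves \eqref{E:bound}. For Laplacians both shifts have unit diagonal, and the same lines apply with $\hat{\m{Q}}$ and $\m{b}:=-(\m{I}-\hat{\m{U}}\hat{\m{U}}^\dag)\vect(\m{I})$.
\end{IEEEproof}

\begin{remark}[Comparison of constants]
The bound in~\cite[Prop.~2]{segarra} is $(2C_1+2C_2C_3)\epsilon$, where $C_3=N\|\hat{\m{R}}^\dag\|_{M(2)}$ and
\begin{equation*}
C_1=\frac{\sqrt{|\cK|}}{\sigma_{\min}(\hat{\m{R}}_{\cK}^T)},\qquad
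C_2=\frac{1+\|\hat{\m{R}}^T\|_{M(2)}C_1}{1-\psi_{\hat{\m{R}}}} .
\end{equation*}
The smallest singular value $\sigma_{\min}(\hat{\m{R}}_{\cK}^T)$ is at most $\|\hat{\m{R}}^T\|_{M(2)}$, so $C_2\geq(1+\sqrt{|\cK|})/(1-\psi_{\hat{\m{R}}})$. Hence \eqref{E:bound} implies that bound and improves its constant by a factor of at least $(1+\sqrt{|\cK|})/2$.
\end{remark}

\subsection{Incomplete templates}\label{Ss:incomplete}

When only $\m{V}_K:=[\m{v}_1,\ldots,\m{v}_K]$ is known, the program proposed in~\cite{segarra} is
\begin{align}\label{E:incomplete}
\min_{\m{S},\m{S}_{\bar K},\blam}\ \|\m{S}\|_1\quad\text{s. to }\ &\m{S}=\m{S}_{\bar K}+\textstyle\sum_{k=1}^K\lambda_k\m{v}_k\m{v}_k^T,\\
&\m{S}\in\cS,\quad\m{S}_{\bar K}\m{V}_K=\m{0}.\nonumber
\end{align}
The shift $\m{S}_0^*$ is feasible here, with $\m{S}_{\bar K}$ the sum of its last $N-K$ spectral terms. Nothing else about $\m{S}_0^*$ is used below, so it may equally be taken to be a sparsest feasible shift of~\eqref{E:incomplete}.

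Let $\cJ\subseteq\{1,\ldots,N^2\}$ be the support of $\vect(\m{S}_0^*)$, and let $\bUps:=[\m{I}_{N^2},\m{0}_{N^2\times N^2}]$. Let $\m{B}$ be the matrix that sends $\vect(\m{X})$ to $(X_{ij}-X_{ji})_{i<j}$. With $\m{W}_K:=\m{V}_K\odot\m{V}_K$, define
\begin{equation*}
\m{P}^T=[\m{P}_1^T,\m{P}_2^T]:=
\begin{bmatrix}
\m{I}-\m{W}_K\m{W}_K^\dag&\m{W}_K\m{W}_K^\dag-\m{I}\\
\m{I}_{\cD}&\m{0}\\
\m{B}&\m{0}\\
\m{0}&\m{I}\otimes\m{V}_K^T\\
(\m{e}_1\otimes\m{1}_N)^T&\m{0}
\end{bmatrix}
\end{equation*}
when $\cS=\cS_{\rm A}$. When $\cS=\cS_{\rm L}$, the template $\m{v}_1$ with eigenvalue zero is assumed known, and we delete the first column of $\m{W}_K$ and the last row of $\m{P}^T$. The next statement combines~\cite[Thms.~3 and~4]{segarra}.

\begin{theorem}\label{T:incomplete}
Let $\cS$ be $\cS_{\rm A}$ or $\cS_{\rm L}$. Suppose that\\
I-1) $\rank([(\m{P}_1)_{\cJ}^T,\m{P}_2^T])=|\cJ|+N^2$; and\\
I-2) for some $\delta>0$,
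\begin{equation*}
\|\bUps_{\cJ^c}(\delta^{-2}\m{P}\m{P}^T+\bUps_{\cJ^c}^T\bUps_{\cJ^c})^{-1}\bUps_{\cJ}^T\|_{M(\infty)}<1 .
\end{equation*}
Then $\m{S}_0^*$ is the unique shift that solves \eqref{E:incomplete}.
\end{theorem}

\begin{IEEEproof}
At a feasible point $\m{S}_{\bar K}$ is a difference of symmetric matrices, so $(\m{I}\otimes\m{V}_K^T)\vect(\m{S}_{\bar K})=\vect((\m{S}_{\bar K}\m{V}_K)^T)=\m{0}$. Also, $\vect(\m{S}-\m{S}_{\bar K})$ lies in the range of $\m{W}_K$. Thus the first and fourth blocks of $\m{P}^T[\vect(\m{S})^T,\vect(\m{S}_{\bar K})^T]^T$ vanish, and the other blocks are fixed by $\m{S}\in\cS$. The difference $\m{t}$ between the stacked vectors of $\m{S}$ and $\m{S}_0^*$ therefore satisfies $\m{P}^T\m{t}=\m{0}$ and $\bUps\m{t}=\vect(\m{S}-\m{S}_0^*)$. Lemma~\ref{L:signed} with $(\bPhi,\bPsi,\cI)=(\m{P},\bUps,\cJ)$ and $\m{a}=\vect(\m{S}_0^*)$ gives $\|\m{S}\|_1>\|\m{S}_0^*\|_1$ unless $\m{S}=\m{S}_0^*$.
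\end{IEEEproof}

\section{Conclusions}\label{S:conclusions}

The exact recovery theorem for spectral templates follows from the identity $\m{h}_{\cK}=\m{F}^T\m{h}_{\cK^c}$, which holds because the difference of two feasible shifts lies in the kernel of $\m{R}^T$. Summing its entries proves the theorem under the original hypotheses. Taking norms instead covers signed weights, normalized Laplacians, and imperfect templates, and it sharpens the error bound of~\cite{segarra} in the noisy case.

\end{document}
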